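# A Three-Halves Law for Multi-label Hypergraph Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-label multiple kernel learning method of Ji, Sun, Jin and Ye embeds data with $k$ labels into $k$ dimensions, using either a normalized hypergraph Laplacian or kernel canonical correlation analysis (KCCA). We ask how much of the optimal instance-wise F1 score survives each embedding. If the optimal score is $q\le 1/2$, then in the worst case the hypergraph embedding retains $\Theta(q^{3/2}+1/k)$, whereas KCCA retains $\Theta(qk^{-1/3}+1/k)$. Thus the hypergraph embedding has a guarantee independent of the number of labels, and KCCA does not. The guarantee is attained by a parameter-free rounding procedure and is stable under estimation error. We further show that it forces the square-root degree normalization in the Laplacian. For any exponent strictly between $1$ and $3/2$, it is necessary and sufficient to combine $\Theta(\log\log k)$ normalizations, and for exponent $1$ the number is $\Theta(\log k)$.

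## 1 Introduction

A multi-label data set can be viewed as a hypergraph, with one vertex per instance and one hyperedge per label. Ji et al. [1] use the normalized Laplacian of this hypergraph to define a low-dimensional embedding, and learn its kernel by multiple kernel learning (MKL). Their framework also contains KCCA, whose embedding has the same dimension. The hypergraph is meant to supply higher-order information. However, its Laplacian is that of an ordinary weighted graph [2], so it is unclear what the hypergraph embedding preserves that KCCA does not.

In this paper, we answer this question for the instance-wise F1 score. We measure an embedding by the best score of any annotator that sees only the embedded point. We show that the hypergraph embedding always retains at least $F_*^{3/2}/36$, where $F_*$ is the optimal score on the original data. The exponent is tight. In contrast, KCCA can reduce a score of $1/2$ to $O(k^{-1/3})$. The difference comes entirely from the division by the square root of the vertex degree, and no essentially different normalization has the same guarantee. One might expect a few additional normalizations to improve the exponent. We show that no bounded number of them does, and we determine the order of the number required for every exponent.

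Earlier work on the F1 score has focused on exact optimality and additive regret. The optimal prediction is determined by $k^2+1$ parameters of the conditional label distribution, but not by its marginals [3]. Calibrated convex surrogates of that dimension exist [4], and Zhang [5] recently showed that quadratic dimension is necessary. For the Jaccard score, which is within a factor of two of F1, Zhang [6] obtains additive regret $\alpha$ in dimension $O(k/\alpha^2)$. That bound is vacuous when the optimal score is below $\alpha$, and its decoder may search all $2^k$ label sets. Our guarantee uses $k$ dimensions, applies at every score level, and is achieved by sorting. The closest study of label normalization is by Menon et al. [7], who relate the unnormalized label vector to precision, and the label vector divided by its cardinality to recall. The Laplacian uses the geometric mean of these two normalizations.

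## 2 Annotation from a Hypergraph Embedding

We identify a label set $y\subseteq[k]$ with its indicator vector. Label sets are assumed to be nonempty, as the normalized Laplacian requires.

### 2.1 The Embedding as a Regression

Let $Y\in\{0,1\}^{k\times n}$ be the label matrix of $n$ instances. Let $D_v$ and $D_e$ be the diagonal matrices of vertex degrees and hyperedge sizes. With unit hyperedge weights, the normalized Laplacian [8] is $I-HH^T$, where
$$H=D_v^{-1/2}Y^TD_e^{-1/2}.$$
The star expansion with unit incidence weights gives the same $HH^T$. So does the clique expansion in which a hyperedge $e$ puts weight $1/|e|$ on each pair of its vertices, loops included. KCCA corresponds to $H=Y^T(YY^T)^{-1/2}$.

Given a kernel matrix $K$ and $\lambda>0$, the embedding in [1] is computed from
$$\max_{B\in\mathbb R^{n\times k}}\ \operatorname{tr}(B^TKHH^TKB)\quad\text{subject to}\quad B^T(K^2+\lambda K)B=I. \tag{1}$$
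Suppose that $K\succ0$ and $\operatorname{rank}H=k$. The generalized eigenvectors with nonzero eigenvalue then span the columns of $(K+\lambda I)^{-1}H$, and the optimal value is
$$J(K)=\operatorname{tr}\left(H^TK(K+\lambda I)^{-1}H\right).$$
MKL maximizes $J(K)$ over mixtures of the candidate kernels.

Consequently, up to an invertible linear map, the embedding is a kernel ridge regression, an equivalence of the kind studied in [9]. The regression target is $\psi(y)=y/\sqrt{|y|}$ for the hypergraph and $y$ for KCCA. For a random pair $(x,y)$, the two methods therefore estimate
$$a(x)=\mathbb E[\psi(y)\mid x]\qquad\text{and}\qquad b(x)=\mathbb E[y\mid x]. \tag{2}$$
We compare these population embeddings, and treat estimation error in Section 3.

### 2.2 The F1 Score of an Embedding

The F1 score of a prediction $h\subseteq[k]$ is $F(h,y)=2|h\cap y|/(|h|+|y|)$. For an embedding $\xi=\xi(x)$, define
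$$F[\xi]=\mathbb E\,\max_h\,\mathbb E[F(h,y)\mid \xi],\qquad F_*=F[x].$$
Thus $F[\xi]$ is the best expected score of any annotator based on $\xi$, randomized or not. Predicting all labels shows that $F[\xi]\ge1/k$.

Let $\Gamma_{\rm hyp}(q)$ and $\Gamma_{\rm KCCA}(q)$ be the infima of $F[a]$ and $F[b]$ over all distributions with $k$ labels and $F_*\ge q$. The following theorem determines both up to absolute constants:

**Theorem 2.1.** *Every distribution satisfies $F[a]\ge F_*^{3/2}/36$. For $k\ge2$ and $0<q\le1/2$,*
$$\Gamma_{\rm hyp}(q)=\Theta\left(q^{3/2}+\frac1k\right),\qquad \Gamma_{\rm KCCA}(q)=\Theta\left(\frac{q}{k^{1/3}}+\frac1k\right).$$

Both quantities have order $1/k$ when $q\le k^{-2/3}$. Above this level, their ratio has order $q^{1/2}k^{1/3}$.

More generally, a map $w:[k]\to\mathbb R^r$ specifies $r$ degree normalizations and the $rk$-dimensional embedding
$$a_w(x)=\mathbb E\left[\,y\,w(|y|)^T\mid x\right]\in\mathbb R^{k\times r}.$$
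The hypergraph has $w(s)=s^{-1/2}$ and KCCA has $w(s)=1$. We call $w$ *$(c,\gamma)$-faithful* if $F[a_w]\ge cF_*^\gamma$ for every distribution with $k$ labels.

**Theorem 2.2.** *Fix $0<c\le1/36$ and $\gamma\ge1$. As $k\to\infty$, the least $r$ for which a $(c,\gamma)$-faithful $w$ exists is*
$$\begin{cases}1,&\gamma\ge3/2,\\ \Theta(\log\log k),&1<\gamma<3/2,\\ \Theta(\log k),&\gamma=1.\end{cases}$$
*Moreover, if a single normalization $w:\mathbb N\to\mathbb R$ is $(c,3/2)$-faithful for every $k$, then $\sqrt s\,|w(s)|$ lies between two positive constants.*

## 3 The Rounding Procedure

The inner product $\langle\psi(h),\psi(y)\rangle$ is the geometric mean of precision and recall, so $F(h,y)$ lies between this number and its square. Maximizing $\langle\psi(h),a(x)\rangle$ therefore gives a guarantee with exponent $2$. To reach $3/2$, we use the procedure in Table 1. It resembles the random sweep cuts of spectral graph theory [10], with probabilities taken from Hardy's inequality.

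**Table 1:** Rounding an embedded point $u\in\mathbb R^k$ to a label set.

| Step | Operation |
|---|---|
| 1 | Replace negative entries of $u$ by zero. If $u=0$, output $[k]$. |
| 2 | Order the labels so that $u_1\ge\dots\ge u_k$, and put $u_i=0$ for $i>k$. |
| 3 | Let $\bar u_t=(u_1+\dots+u_t)/t$. Draw $t\ge1$ with probability proportional to $\bar u_t^2$. |
| 4 | Output the set $h_t$ of the first $\min(t,k)$ labels. |

In the next two lemmas, $u$ is nonnegative, nonzero and sorted, and $s=|y|$. Put $\Phi(y)=\sum_{t\ge1}\bar u_t^2F(h_t,y)$. Hardy's inequality [11, Theorem 326] states that $\sum_t\bar u_t^2\le4\|u\|^2$. Hence
$$\mathbb E_t\,F(h_t,y)\ge\frac{\Phi(y)}{4\|u\|^2}. \tag{3}$$
For $t\ge j$ we have $t\bar u_t\ge j\bar u_j$ and $s+t\le(s+j)t/j$. Also, $\sum_{t\ge j}t^{-3}\ge1/(2j^2)$. Thus, for any choice of indices $j(i)\ge i$,
$$\Phi(y)\ \ge\ \sum_{i\in y}\sum_{t\ge j(i)}\frac{2\bar u_t^2}{s+t}\ \ge\ \sum_{i\in y}\frac{j(i)\,\bar u_{j(i)}^2}{s+j(i)}. \tag{4}$$

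We derive two lower bounds from Eq. (4). The first is useful when the embedded point is long, and the second when it is short.

**Lemma 3.1.** *Every label set $y$ satisfies $\Phi(y)\ge\langle u,\psi(y)\rangle^2/6$.*

*Proof.* Take $j(i)=i$. Split the last sum in Eq. (4) into the part $\Phi_1$ with $i\le s$ and the part $\Phi_2$ with $i>s$. Let $\sigma_1,\sigma_2$ be the corresponding sums of $u_i$. Since $u_i\le\bar u_i$,
$$\sigma_1^2\le2\sum_{i\in y,\,i\le s}u_i\,(i\bar u_i)\le4s\Phi_1,\qquad \sigma_2^2\le s\sum_{i\in y,\,i>s}u_i^2\le2s\Phi_2.$$
By the Cauchy–Schwarz inequality, $(\sigma_1+\sigma_2)^2/s\le6(\Phi_1+\Phi_2)$. □

**Lemma 3.2.** *Let $y$ be random, and put $f=\max_h\mathbb EF(h,y)$ and $\varepsilon=\|u-\mathbb E\psi(y)\|$. If $g=f-\varepsilon>0$, then $\|u\|\ge g$ and $\mathbb E\Phi(y)\ge2g^3/27$.*

*Proof.* Let $h$ attain $f$ and let $m=|h|$. Since $s+m\ge2\sqrt{sm}$, every $h'\subseteq h$ satisfies
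$$\sum_{i\in h'}\mathbb E\frac{2y_i}{s+m}\le\frac1{\sqrt m}\sum_{i\in h'}\mathbb E\psi_i(y)\le\frac1{\sqrt m}\sum_{i\in h'}u_i+\varepsilon. \tag{5}$$
Taking $h'=h$ gives $g\le\sqrt m\,\bar u_m\le\|u\|$.

Now take $h'=\{i\in h:u_i<2g/(3\sqrt m)\}$. By Eq. (5), these labels contribute at most $2g/3+\varepsilon$ to $f$. The labels of $h\setminus h'$ therefore contribute at least $g/3$. For each of them, choose $j=j(i)=\max(i,m)$. Then $\bar u_j\ge2g/(3\sqrt m)$ and $j/(s+j)\ge m/(s+m)$. Eq. (4) gives
$$\mathbb E\Phi(y)\ge\frac{2g^2}{9}\sum_{i\in h\setminus h'}\mathbb E\frac{2y_i}{s+m}\ge\frac{2g^3}{27}.\qquad\square$$

In the geometric mean of the two bounds, the length of $u$ cancels against Eq. (3). This yields a guarantee for any estimate of the embedding:

**Theorem 3.3.** *Let $u(x)\in\mathbb R^k$ be measurable, and let $\Delta=\mathbb E\|u(x)-a(x)\|^2$ be its excess squared error in predicting $\psi(y)$. Applying Table 1 to $u(x)$ gives an expected F1 score of at least*
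$$\frac1{36}\left(F_*-2\sqrt\Delta\right)_+^{3/2}.$$

*Proof.* Step 1 does not increase $\|u-a\|$, so we may assume $u\ge0$. Condition on $x$, define $f,\varepsilon,g$ as in Lemma 3.2, and suppose that $f>2\varepsilon$. Then
$$\langle u,a\rangle\ge\|u\|^2-\varepsilon\|u\|\ge\|u\|^2(1-\varepsilon/g)>0.$$
Lemma 3.1 and Jensen's inequality give $\mathbb E\Phi\ge\langle u,a\rangle^2/6$. Taking the geometric mean with Lemma 3.2,
$$\mathbb E\Phi\ge\tfrac19\|u\|^2g^{1/2}(g-\varepsilon)\ge\tfrac19\|u\|^2(f-2\varepsilon)^{3/2}.$$
By Eq. (3), the conditional score is at least $(f-2\varepsilon)_+^{3/2}/36$. This also holds trivially when $f\le2\varepsilon$. Average over $x$ using convexity, $\mathbb Ef=F_*$, and $\mathbb E\varepsilon\le\sqrt\Delta$. □

Lemma 3.1 also shows that the MKL objective certifies annotation quality on the training set.

**Corollary 3.4.** *Suppose that every label occurs in at least $\rho n$ training instances. Applying Table 1 to the ridge regression fit of $\psi(y)$ with kernel $K$ gives an expected average training score of at least $\rho J(K)/24$.*

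*Proof.* For $u\ge0$, Eq. (3) and Lemma 3.1 bound the score on $y$ from below by
$$\frac{\langle u,\psi(y)\rangle^2}{24\|u\|^2}\ge\frac{1-\|u-\psi(y)\|^2}{24}.$$
The right-hand side is zero at $u=0$ and is not decreased by Step 1, so it is a lower bound for all $u$. Put $\Psi=D_v^{-1/2}Y^T$ and $P=K(K+\lambda I)^{-1}$. The fitted points are the rows of $P\Psi$. The numerators on the right therefore sum to
$$\operatorname{tr}\left(\Psi^T(2P-P^2)\Psi\right)\ge\operatorname{tr}(\Psi^TP\Psi)\ge\rho nJ(K).\qquad\square$$

## 4 Hiding a Label Set from the Embedding

We next construct distributions in which $x$ is informative but its embedding is constant. Waegeman et al. [3] use large label sets to mislead rules that threshold the marginals. The following lemma carries out a similar idea for arbitrary normalizations:

**Lemma 4.1.** *Let $1\le m\le M\le k/2$ be integers. Suppose that $w(m)=\sum_{s\le k/2}\beta_sw(s)$ and that $q>0$ satisfies*
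$$q\Big(1+\sum_s|\beta_s|\max(1,M/s)\Big)\le1. \tag{6}$$
*Then there is a distribution with $F_*\ge q$ for which $a_w(x)$ is constant, $|y|$ is independent of $x$, and*
$$F[a_w]\le2q\Big(\frac mM+\sum_s|\beta_s|\min(1,M/s)\Big)+\frac4k\Big(1+q\sum_ss|\beta_s|\Big). \tag{7}$$

*Proof.* Call the labels outside $[M]$ fillers. Let $x$ be a uniformly random $m$-subset of $[M]$. Put $E_s=[M]\setminus x$ if $\beta_s>0$, and $E_s=x$ otherwise. Given $x$, generate $y$ as follows.

- With probability $q$, let $y=x$.
- For each $s$, with probability $q|\beta_s|\max(1,|E_s|/s)$, choose $\min(s,|E_s|)$ labels uniformly from $E_s$. Add uniformly chosen fillers until $|y|=s$.
- With the remaining probability, let $y$ be one uniformly chosen filler.

This is possible by Eq. (6), and the law of $|y|$ does not depend on $x$. Predicting $x$ shows that $F_*\ge q$.

Each label of $E_s$ occurs through branch $s$ with probability exactly $q|\beta_s|$. Hence the row of $a_w(x)$ for a label in $x$ is
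$$qw(m)^T+q\sum_{\beta_s<0}|\beta_s|w(s)^T=q\sum_{\beta_s>0}\beta_sw(s)^T.$$
This is also the row for a label in $[M]\setminus x$. The filler rows do not depend on $x$ either. Thus $a_w$ is constant, and $F[a_w]=\max_h\mathbb EF(h,y)$.

Fix $h$ and let $j=|h\cap[M]|$. For $i\in[M]$,
$$\Pr(i\in y,\ |y|=s)\le q\,\frac mM\,\mathbf 1[s=m]+q|\beta_s|.$$
Since $2j/(s+j)\le2\min(1,M/s)$, the labels in $h\cap[M]$ contribute at most the first term of Eq. (7).

The expected number of fillers in $y$ is at most $1+q\sum_ss|\beta_s|$, and it is spread evenly over at least $k/2$ labels. The fillers in $h$ together contribute at most twice the probability of one filler. This gives the second term. □

We also need a positive result for KCCA.

**Lemma 4.2.** *Every distribution satisfies $F[b]\ge F_*/(10k^{1/3})$.*

*Proof.* Let $t=\lceil k^{1/3}\rceil$. Condition on $x$ and order the labels so that $b_1\ge\dots\ge b_k$. Let $f_t$ and $f_k$ be the conditional scores of the predictions $[t]$ and $[k]$, and put $\pi=\Pr(|y|>t^2\mid x)$. Then
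$$f_t\ge\frac{2t\,(b_t-\pi)_+}{t^2+t}\ge\frac{b_t-\pi}{t},\qquad f_k\ge\frac{\pi t^2}{k}\ge\frac\pi t.$$
Thus $b_t\le t(f_t+f_k)$. For any prediction, its labels in $[t]$ contribute at most $tf_t$ to its score, and its other labels contribute at most $2b_t$. The optimal conditional score is therefore at most $3tf_t+2tf_k$. Both predictions depend only on $b(x)$, so averaging gives $F_*\le5tF[b]$. □

*Proof of Theorem 2.1.* The lower bounds follow from Theorem 3.3 with $u=a$, Lemma 4.2, and $F[\xi]\ge1/k$.

For the hypergraph upper bound, let $T=\lfloor\min\{(2q)^{-1/2},(k/2)^{1/3}\}\rfloor\ge1$. Apply Lemma 4.1 with $m=T^2$, $M=T^3$, the single nonzero coefficient $\beta_1=1/T$, and $1/(2T^2)\ge q$ in place of $q$. This gives
$$F[a]\le\frac2{T^3}+\frac8k=O\left(q^{3/2}+\frac1k\right).$$
For KCCA, let $T=\lfloor(k/2)^{1/3}\rfloor$. Take $m=1$, $M=T$, and the single nonzero coefficient $\beta_{T^2}=1$. This gives
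$$F[b]\le\frac{4q}T+\frac{4(1+qT^2)}k=O\left(\frac q{k^{1/3}}+\frac1k\right).\qquad\square$$

## 5 Improving the Exponent Using Multiple Normalizations

This section proves Theorem 2.2. We begin with the constructions. The saving from $\log k$ to $\log\log k$ comes from letting one normalization serve many widely separated prediction sizes.

**Lemma 5.1.** *There is a $(1/2,1)$-faithful $w$ with $r=O(\log k)$. For each $\gamma>1$, there is a $(16^{1-\gamma}/4,\gamma)$-faithful $w$ with $r=O_\gamma(\log\log k)$.*

*Proof.* For the first claim, use the normalizations $2/(s+\tau)$ for all powers of two $\tau\le k$. If $\tau\le|h|<2\tau$, then $2|h\cap y|/(|y|+\tau)$ lies between $F(h,y)$ and $2F(h,y)$. Its conditional expectation is determined by $a_w(x)$. Maximizing it over $h$ achieves a score of at least $F_*/2$.

For the second claim, fix an integer $R\ge2+4/(\gamma-1)$. Let $A$ range over the numbers $2^{2^i}$, $i\ge0$, up to the first one that is at least $(16k)^2$. For each such $A$ and each residue $l$ modulo $R$, include
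$$w_{A,l}(s)=\sum_{j\in\mathbb Z,\ j\equiv l\ (\mathrm{mod}\ R)}\frac{2A^{j/2}}{s+A^j}.$$
There are $O(R\log\log k)$ of these functions.

Fix $A$. For $t=|h|\ge1$, choose $\tau=A^j$ with $\tau\le t<A\tau$, and put $W_t=w_{A,\,j\bmod R}/\sqrt\tau$. One term of $W_t(s)$ is $2/(s+\tau)$. The other terms are positive and sum to at most
$$\frac{2}{A^{R/2}-1}\left(\frac1\tau+\frac1s\right)\le\frac{8A^{1-R/2}}{\min(s,t)}.$$
It follows that
$$F(h,y)\le|h\cap y|\,W_t(|y|)\le AF(h,y)+8A^{1-R/2}.$$
Maximizing the conditional expectation of the middle term gives $F[a_w]\ge(F_*-8A^{1-R/2})/A$.

Choose the smallest listed $A$ with $A^{R/2-1}\ge16/F_*$, which exists because $F_*\ge1/k$ and $R\ge3$. Either $A=2$ or $\sqrt A$ fails this condition. In both cases $A\le2(16/F_*)^{\gamma-1}$. Hence $F[a_w]\ge F_*/(2A)\ge16^{1-\gamma}F_*^\gamma/4$. □

For the lower bounds we dualize Lemma 4.1. Let $V$ be the space of functions $s\mapsto\sqrt s\,\ell(w(s))$, where $\ell$ is a linear functional on $\mathbb R^r$. Then $\dim V\le r$. Faithfulness forces $V$ to contain functions that are concentrated near a prescribed size:

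**Lemma 5.2.** *Let $w$ be $(c,\gamma)$-faithful and let $k\ge4$. Suppose that $0<q\le1/2$ and that the positive integers $T,m$ satisfy*
$$Tm\le k/2,\qquad 4q/T+8/\sqrt k<cq^\gamma. \tag{8}$$
*Then some $\varphi\in V$ has $\varphi(m)=1$ and $|\varphi(s)|\le\Lambda(s/m)$ for all $s\le\sqrt k$, where*
$$\Lambda(z)=2q\max\left(\sqrt z,\,T/\sqrt z\right)+T\min\left(\sqrt z,\,T/\sqrt z\right).$$

*Proof.* Put $M=Tm$ and $\kappa_s=2q\max(1,M/s)+T\min(1,M/s)$. Suppose that $w(m)$ lies in the convex hull of the vectors $\pm w(s)/\kappa_s$ with $s\le\sqrt k$. Then $w(m)=\sum_s\beta_sw(s)$ with $\sum_s|\beta_s|\kappa_s\le1$. Eq. (6) holds, and Eq. (7) gives $F[a_w]\le4q/T+8/\sqrt k$. This contradicts faithfulness.

By separation, there is a functional $\ell$ with $\ell(w(m))=1$ and $|\ell(w(s))|\le\kappa_s$ for $s\le\sqrt k$. Take $\varphi(s)=\sqrt{s/m}\,\ell(w(s))$. □

To bound $\dim V$, we associate a quadratic form on $V$ with each size. These forms trace a path whose speed is $O(\sqrt r)$. Lemma 5.2 makes the path bend at every scale, and each scale uses up a fixed part of the squared speed. This telescoping over scales is the idea behind coarse and quantitative differentiation [12, 13].

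We use the following facts from [14, Chapter 6] and [15, Proposition 2.3]. Positive definite forms carry the metric $\delta(Q,Q')=\|\ln(Q^{-1/2}Q'Q^{-1/2})\|_F$, which does not depend on the basis. Choose a basis in which $Q=\operatorname{diag}(\alpha_i)$ and $Q'=\operatorname{diag}(\alpha_i')$, and let $G=\operatorname{diag}(\alpha_i^{2/3}\alpha_i'^{1/3})$. Then $G$ lies one third of the way along the geodesic from $Q$ to $Q'$. By nonpositive curvature, every positive definite $X$ satisfies
$$\delta(X,G)^2\le\tfrac23\delta(X,Q)^2+\tfrac13\delta(X,Q')^2-\tfrac29\delta(Q,Q')^2. \tag{9}$$

**Lemma 5.3.** *If $w$ is $(c,3/2-2\eta)$-faithful with $0<\eta\le1/4$, then*
$$r\ge\frac{\eta^2}{8}\log_3\log_2k-O_{c,\eta}(1).$$

*Proof.* We may assume that $k$ is large. Let $Z=3^N$ be the largest power of three with $2^Z\le\sqrt k$. Replace $V$ by its restriction to the sizes $2^0,\dots,2^Z$. For $z=0,\dots,Z$, define the positive definite form
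$$Q_z(\varphi)=\sum_{i=0}^Z4^{-|i-z|}\varphi(2^i)^2.$$
Since $Q_z/4\preceq Q_{z+1}\preceq4Q_z$, we have
$$\delta(Q_z,Q_{z+1})^2\le r\ln^24. \tag{10}$$

Consider integers $z\ge0$ and $L\ge L_0$ with $z+3L\le Z$, where $L_0$ is a sufficiently large constant depending on $c$ and $\eta$. Set
$$q=2^{-L},\qquad T=\lceil2^{(1/2-\eta)L}\rceil,\qquad m=2^{z+L}.$$
Then $Tm\le2^Z\le k/2$ and $4q/T+8/\sqrt k\le12q^{3/2-\eta}$, so Eq. (8) holds. Let $\varphi$ be given by Lemma 5.2. The sizes $2^z$ and $2^{z+3L}$ equal $mq$ and $mq^{-2}$, and
$$\Lambda(q)=3T\sqrt q\le6\cdot2^{-\eta L},\qquad\Lambda(q^{-2})=2+T^2q\le6.$$
Doubling or halving the argument changes $\Lambda^2$ by a factor of at most two. As $\sum_{i\in\mathbb Z}2^{-|i|}=3$, we obtain
$$Q_z(\varphi)\le108\cdot4^{-\eta L},\qquad Q_{z+L}(\varphi)\ge1,\qquad Q_{z+3L}(\varphi)\le108.$$

Take $Q=Q_z$, $Q'=Q_{z+3L}$ and $X=Q_{z+L}$. Hölder's inequality gives $G(\varphi)\le Q(\varphi)^{2/3}Q'(\varphi)^{1/3}\le108\cdot4^{-2\eta L/3}$. For large $L_0$, it follows that
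$$\delta(X,G)\ge\ln\frac{X(\varphi)}{G(\varphi)}\ge\frac{\eta L}2\ln4.$$
Let $d_i=\delta(Q_{z+(i-1)L},Q_{z+iL})$ for $i=1,2,3$. Since $\delta(X,Q')^2\le2d_2^2+2d_3^2$, Eq. (9) yields
$$d_1^2+d_2^2+d_3^2-\tfrac13\delta(Q_z,Q_{z+3L})^2\ge\tfrac38\eta^2L^2\ln^24. \tag{11}$$

For $L=3^j$ with $0\le j\le N$, define
$$\mathcal E_j=\frac1{ZL}\sum_{i=1}^{Z/L}\delta(Q_{(i-1)L},Q_{iL})^2.$$
Eq. (10) gives $\mathcal E_0\le r\ln^24$. Suppose that $j<N$ and $3^j\ge L_0$. Summing Eq. (11) over the $Z/(3L)$ consecutive blocks of length $3L$ gives $\mathcal E_j-\mathcal E_{j+1}\ge(\eta^2/8)\ln^24$. For smaller $j$, the triangle inequality gives $\mathcal E_j\ge\mathcal E_{j+1}$. Since $\mathcal E_N\ge0$, we conclude that $r\ge\eta^2N/8-O_{c,\eta}(1)$. □

*Proof of Theorem 2.2.* The upper bounds follow from Theorem 2.1 and Lemma 5.1, and the case $1<\gamma<3/2$ is completed by Lemma 5.3.

Let $\gamma=1$. Put $T=\lceil8/c\rceil$, $q=k^{-1/3}$ and $D=100T^4$. Consider the sizes $m_i=D^i\le k^{1/3}$, $i\ge0$. For large $k$, Lemma 5.2 provides $\varphi_i\in V$ with $\varphi_i(m_i)=1$ and
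$$|\varphi_i(m_j)|\le2Tk^{-1/6}+T^2(10T^2)^{-|i-j|}.$$
In each row of the matrix $(\varphi_i(m_j))$, the absolute values of the off-diagonal entries sum to at most $2/9+o(1)$. The matrix is therefore nonsingular, and $r\ge\frac13\log_Dk$.

Finally, let a single normalization be $(c,3/2)$-faithful for all $k$. Given sizes $m$ and $s$, put $z=s/m$. Choose $q=z/2$ if $z\le1$, and $q=1/(2\sqrt z)$ otherwise. Let $T=\lceil8/(c\sqrt q)\rceil$. For large $k$, Lemma 5.2 shows that $w(m)\ne0$ and
$$\frac{\sqrt s\,|w(s)|}{\sqrt m\,|w(m)|}\le\Lambda(z).$$
In the first case, $\Lambda(z)=2T\sqrt z=O(1/c)$. In the second, $\Lambda(z)\le1+2qT+T^2/\sqrt z=O(1/c^2)$. Since $m$ and $s$ are arbitrary, the claim follows. □

The lower bounds on $r$ extend to every encoding that treats the labels symmetrically. Suppose that the $d$ coordinate functions of an encoding of $y$ span a space invariant under label permutations. By Young's rule [16], the functions on sets of a given size decompose into distinct irreducible representations of dimensions $\binom kj-\binom k{j-1}$, with $j\le k/2$. Here $j=0$ gives the constants, and $j=1$ gives the functions $\sum_ic_iy_i$ with $\sum_ic_i=0$. For large $k$, all the others have dimension at least $k(k-3)/2$.

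Hence, if $d<k(k-3)/2$, every coordinate is a linear combination of a function of $|y|$ and the entries of $y\,w(|y|)^T$, for one $w$ with $r\le d/(k-1)$. The conditional mean of such an encoding is also constant on the distributions of Lemma 4.1, so the same proofs apply. A symmetric encoding thus needs $d=\Omega(k\log\log k)$ for any exponent below $3/2$, and $d=\Omega(k\log k)$ for exponent $1$.

## 6 Conclusions and Future Work

We have determined, up to constants, how much of the optimal instance-wise F1 score is retained in the worst case by the two embeddings of [1]. The square-root degree normalization gives the hypergraph embedding a guarantee with exponent $3/2$ for any number of labels, and KCCA has no such guarantee. No symmetric encoding of dimension $O(k)$ achieves a smaller exponent.

The constant $1/36$ has not been optimized, so the separation we prove concerns large label vocabularies. The experiments in [1] report macro- and micro-averaged F1, which are different criteria, and our results do not explain those measurements. It remains open to find the exact function $\Gamma_{\rm hyp}$, especially for scores near one. It is also open what encodings that treat the labels asymmetrically, such as hashed encodings, can achieve in $k$ dimensions.

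## References

[1] S. Ji, L. Sun, R. Jin, and J. Ye. Multi-label multiple kernel learning. In *NIPS*, 2008.

[2] S. Agarwal, K. Branson, and S. Belongie. Higher order learning with graphs. In *ICML*, pages 17–24, 2006.

[3] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *Journal of Machine Learning Research*, 15, 2014.

[4] M. Zhang, H. G. Ramaswamy, and S. Agarwal. Convex calibrated surrogates for the multi-label F-measure. In *ICML*, 2020.

[5] M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

[6] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

[7] A. K. Menon, A. S. Rawat, S. J. Reddi, and S. Kumar. Multilabel reductions: What is my loss optimising? In *NeurIPS*, 2019.

[8] D. Zhou, J. Huang, and B. Schölkopf. Learning with hypergraphs: Clustering, classification, and embedding. In *NIPS*, pages 1601–1608, 2007.

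[9] L. Sun, S. Ji, and J. Ye. Hypergraph spectral learning for multi-label classification. In *KDD*, 2008.

[10] F. R. K. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[12] A. Eskin, D. Fisher, and K. Whyte. Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs. *Annals of Mathematics*, 176, 2012.

[13] J. Cheeger. Quantitative differentiation: A general formulation. *Communications on Pure and Applied Mathematics*, 65, 2012.

[14] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[15] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.

[16] B. E. Sagan. *The Symmetric Group*. Springer, second edition, 2001.
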